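\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\Err}{\mathcal{R}_n}
\newcommand{\Cost}{\mathcal{C}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbb{I}}

\title{The cost of adaptive recruitment in nonparametric covariate-adjusted response-adaptive designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how accurately a covariate-adjusted response-adaptive design can reach its overall target allocation when, as in the functional urn model of Aletti, Ghiglietti and Rosenberger, the experimenter may alter the distribution of the covariates. We consider trials of fixed size $n$ with binary responses, a known population distribution and a smooth, positive, nonaffine target. The cost of a design is the expected sum of the total variation distances between its recruitment distributions and the population.

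For $s$-H\"older success probabilities and a uniform population on the $p$-dimensional cube, the minimax error of the allocation proportion at cost $B$ has the exact order
\[
\max\Bigl\{n^{-1/2},\ \min\bigl\{n^{-4s/(4s+p)},\ (n^{4s}B^{p})^{-1/(4s+2p)}\bigr\}\Bigr\}.
\]
Thus root-$n$ accuracy is free for $s\ge p/4$, but costs $n^{1-2s/p}\gg\sqrt n$ as soon as $s<p/4$. On any standard Borel covariate space, we construct urn designs whose recruitment distributions approach the population and whose allocation proportion obeys a root-$n$ central limit theorem for all measurable success probabilities in a fixed compact subinterval of $(0,1)$. On the cube, designs that are root-$n$ accurate uniformly over all these functions have least worst-case cost of order $\sqrt n\log n+n^{1-2s/p}$ on the H\"older class. One design attains this order for all $s$ above any prescribed positive number.
\end{abstract}

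\noindent\emph{MSC subject classifications.} Primary 62L05, 62C20; secondary 62G20, 60F05, 62P10.

\noindent\emph{Keywords.} Adaptive recruitment, clinical trials, functional urn model, minimax lower bound, nonlinear functional, randomization.

\section{Introduction}

\subsection{Allocation proportions in clinical trials}
A covariate-adjusted response-adaptive (CARA) design tries to treat a subject with covariate profile $t$ according to probabilities $\rho(\theta(t))$. Here $\rho$ is a known target and $\theta(t)$ describes the unknown response distributions at $t$. In a population with covariate distribution $\mu$, the vector $\mathbf N_n/n$ of the proportions assigned to the treatments should then approach
\begin{equation}\label{eq:Phi}
\Phi(\theta):=\int\rho(\theta(t))\,\mu(dt).
\end{equation}
The size of $\mathbf N_n/n-\Phi(\theta)$ is a standard criterion for comparing designs. Without covariates, its least asymptotic variance was found in \cite{HRZ} and is attained, for two treatments, by the designs of \cite{HZH}. For parametric CARA designs, a central limit theorem (CLT) was proved in \cite{ZHCC}, and less variable designs were given in \cite{ZH}. Recent work adds covariate balance to targets indexed by a parameter \cite{FM} or by finitely many subgroups \cite{TH}, and treats nonparametric targets in response-adaptive randomization \cite{BFZ}.

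\subsection{The functional urn model}
Aletti, Ghiglietti and Rosenberger \cite{AGR} extended the estimation-adjusted urn of \cite{ZHC} by attaching an urn to every covariate profile. Their framework has two distinctive features. The function $\theta$ may be estimated nonparametrically, and the distribution $\mu_{i-1}$ of the $i$th covariate may be chosen by the experimenter from the data.

Under conditions on the replacement matrices, Theorem 3.1(c) of \cite{AGR} gives the convergence of $\mathbf N_n/n$ on a general covariate space, provided that $\mu_i\to\mu$ in total variation. The corresponding CLT, Theorem 3.3 of \cite{AGR}, assumes finitely many profiles and known response distributions. We ask how far these two restrictions can be removed, by any design. The answer depends on how much use is made of the freedom to choose $\mu_i$.

\subsection{Nonlinear functionals and repeated sampling}
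The proportion $\mathbf N_n/n$ is in particular an estimator of the nonlinear functional \eqref{eq:Phi}. Two extreme sampling schemes for such functionals are well understood.

With independent and identically distributed (i.i.d.) observations and smoothness $s$ in dimension $p$, the classical rate is $\max\{n^{-1/2},n^{-4s/(4s+p)}\}$. See \cite{BR,BM,KP} for densities and \cite{RLTV,RTLV} for regression models. We claim no novelty for this exponent. From these works we take the expansion around a pilot estimator, the multiresolution truncation of its higher-order terms, and the use of priors with random signs.

When all observations can be replicated at will, \eqref{eq:Phi} is a nested expectation. Antithetic multilevel estimators then reach the rate $n^{-1/2}$ without smoothness in $t$; see \cite{BHR,Giles}. Adaptive sampling from a population of coins is studied in \cite{CK,JHR,LV}, and Nguyen \cite{Ng} obtains sharp adaptive costs for some nested expectations with convex penalties. In those models every observation is paid for and the labels have no geometry.

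A trial in the framework of \cite{AGR} lies between these extremes. Most subjects arrive from the population at no cost, and a few are recruited on purpose. To our knowledge, the minimax rate in this intermediate range has not been determined, either for allocation or for estimation.

\subsection{Aim and organization of the paper}
We consider binary responses, a known population $\mu$, a smooth positive target and a trial size fixed in advance. We establish:
\begin{itemize}
\item[(i)] the minimax rate of the allocation error at every recruitment cost, for nonaffine targets and H\"older classes on the uniform cube (Theorem \ref{thm:rate});
\item[(ii)] a root-$n$ CLT for $\mathbf N_n/n$ with unknown and merely measurable $\theta$ on a standard Borel space, for urn designs whose recruitment distributions approach $\mu$ in total variation (Theorem \ref{thm:clt});
\item[(iii)] in the setting of (i), the exact order of the cost on H\"older classes of being root-$n$ accurate uniformly over all measurable $\theta$ (Theorem \ref{thm:robust}).
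\end{itemize}
The lower bounds hold for all designs, and the upper bounds are attained by functional urns.

Section \ref{sec:model} describes the model and Section \ref{sec:results} states the results. Section \ref{sec:appl} applies them to the play-the-winner target, and Section \ref{sec:concl} discusses their scope. Analytic expressions and proofs are collected in the Appendices.

\section{The functional urn model with adaptive recruitment}\label{sec:model}

\subsection{Notation}
There are $d\ge2$ treatments, $\Sx$ is the probability simplex in $\mathbb R^d$ and $\|\cdot\|$ is the Euclidean norm. The covariate space $\tau$ is standard Borel and carries a known probability measure $\mu$. Fix $0<\theta_-<\theta_+<1$, put $\Theta:=[\theta_-,\theta_+]^d$, and let $\M$ be the set of all measurable maps $\theta:\tau\to\Theta$.

Subject $i\in\{1,\dots,n\}$ has a profile $T_i\in\tau$, an allocation $\bar{\mathbf X}_i\in\{0,1\}^d\cap\Sx$ and a response $\bar\xi_i\in\{0,1\}$. Given all that precedes it, the response equals one with probability $\theta^j(T_i)$ on $\{\bar X_i^j=1\}$. We write $\mathbf N_m:=\sum_{i\le m}\bar{\mathbf X}_i$ and $\mathbf v(t):=\rho(\theta(t))$.

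\subsection{The model}
A \emph{design} is any sequential rule for drawing $T_i$ and $\bar{\mathbf X}_i$. It may use auxiliary randomization and may depend on $n$, $\mu$, $\Theta$ and $\rho$, but not on $\theta$. Let $\F_i$ contain all that has been observed or drawn up to time $i$, and let $\mu_{i-1}$ be the law of $T_i$ given $\F_{i-1}$. The \emph{error} and the \emph{cost} of the design are
\[
\Err(\theta):=\E_\theta\|\mathbf N_n/n-\Phi(\theta)\|,\qquad
\Cost(\theta):=\E_\theta\sum_{i=1}^n\|\mu_{i-1}-\mu\|_{TV},
\]
where $\|\nu-\mu\|_{TV}:=\sup_A|\nu(A)-\mu(A)|$. Under a maximal coupling, the cost is the expected number of arriving subjects who must be replaced by specially recruited ones. Cost zero means i.i.d.\ recruitment.

In the functional urn of \cite{AGR}, $\mathbf Y_0=\mathbf 1$ and $\mathbf Y_i=\mathbf Y_{i-1}+D_i\mathbf X_i$, where the weight $\mathbf X_i(t)$ lies in $\Sx$. Subject $i$ is assigned according to the proportions $\mathbf Z_{i-1}(T_i)$ of the colors in $\mathbf Y_{i-1}(T_i)$. As in Section 4.1 of \cite{AGR}, we use replacement matrices with identical columns: $D_i(t)=\mathbf u_i(t)\mathbf 1^\top$, where $\mathbf u_i:\tau\to\Sx$ is positive and $\F_{i-1}$-measurable. Then
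\begin{equation}\label{eq:urn}
\mathbf Y_i=\mathbf Y_{i-1}+\mathbf u_i,\qquad \mathbf Z_i=\mathbf Y_i/(d+i).
\end{equation}
We call a design of this form an \emph{urn design}.

A sequence of urn designs, one for each $n$, is \emph{consistent at $\theta$} if, whenever $i_n\to\infty$ and $i_n\le n$,
\begin{equation}\label{eq:consistent}
\max_{i_n\le i\le n}\E_\theta\int\|\mathbf Z_i-\mathbf v\|\,d\mu\to0
\qquad\text{and}\qquad
\E_\theta\max_{i<n}\|\mu_i-\mu\|_{TV}\to0 .
\end{equation}
The first condition says that subjects are treated according to their own profiles. The second is the fixed-size counterpart of the recruitment hypothesis in Theorem 3.1(c) of \cite{AGR}.

\section{Assumptions and main results}\label{sec:results}

\subsection{Minimax rates}

\subsubsection{Assumptions}
\begin{itemize}
\item[(A1)] \textbf{Smooth positive target.} The map $\rho$ is infinitely differentiable on a neighborhood of $\Theta$, takes values in $\Sx$ and has positive coordinates.
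\item[(A2)] \textbf{Nonlinearity.} The map $\rho$ is not affine on $\Theta$.
\item[(A3)] \textbf{Continuous covariates.} We have $\tau=[0,1)^p$, and $\mu$ is Lebesgue measure.
\end{itemize}
Under (A3), let $s,M>0$ and $m=\lceil s\rceil-1$. The class $\Ho(s,M)$ consists of the $\theta\in\M$ whose partial derivatives of orders $1,\dots,m$ are bounded by $M$, and whose partial derivatives of order $m$ are H\"older with exponent $s-m$ and constant $M$.

\subsubsection{Results}
For $0\le B\le n$ put
\begin{equation}\label{eq:rate}
r_n(B):=\max\Bigl\{n^{-1/2},\ \min\bigl\{n^{-4s/(4s+p)},\ (n^{4s}B^{p})^{-1/(4s+2p)}\bigr\}\Bigr\},
\end{equation}
where the last entry is infinite for $B=0$.

\begin{theo}\label{thm:rate}
Assume (A1)--(A3) and fix $s,M>0$. There are $c,C>0$ such that, for all large $n$ and all $B\in[0,n]$:
\begin{itemize}
\item[(a)] every design with $\sup_{\Ho(s,M)}\Cost\le B$ has $\sup_{\Ho(s,M)}\Err\ge c\,r_n(B)$;
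\item[(b)] some urn design with $\sup_{\M}\Cost\le B$ has $\sup_{\Ho(s,M)}\Err\le C\,r_n(B)$.
\end{itemize}
Along any sequence $B=B_n$, the designs in (b) are consistent at every $\theta\in\Ho(s,M)$.
\end{theo}

\begin{rem}
For $s<p/4$ there are three regimes. A budget below $n^{4s/(4s+p)}$ does not improve on the i.i.d.\ rate. Beyond that point the error falls like $B^{-p/(4s+2p)}$. It is $O(n^{-1/2})$ exactly when $B$ is at least of order $n^{1-2s/p}$. In particular, the cost of root-$n$ accuracy jumps from zero to more than $\sqrt n$ when $s$ falls below $p/4$.
\end{rem}

\begin{rem}
The proof of (a) uses only that $\mathbf N_n/n$ is a statistic. Hence \eqref{eq:rate} is also the minimax rate for estimating $\Phi(\theta)$ at cost $B$.
\end{rem}

\subsection{Second-order properties without smoothness}
Theorem \ref{thm:rate} shows that, under i.i.d.\ recruitment, no design is uniformly root-$n$ accurate for rough $\theta$. A vanishing change of the recruitment removes the obstruction completely.

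\begin{theo}\label{thm:clt}
Assume (A1). There is a sequence of urn designs such that $\sup_\M\Err=O(n^{-1/2})$ and, for every $\theta\in\M$, the sequence is consistent at $\theta$ and
\[
\sqrt n\,\bigl(\mathbf N_n/n-\Phi(\theta)\bigr)\stackrel{\mathcal L}{\longrightarrow}\mathcal N(\mathbf 0,\Sigma),\qquad
\Sigma:=\sum_{j=1}^d\int\partial_j\rho(\theta)\,\partial_j\rho(\theta)^\top\frac{\theta^j(1-\theta^j)}{v^j}\,d\mu .
\]
\end{theo}

\begin{rem}
When $\tau$ is a single point, $\Sigma$ is the lower bound of \cite{HRZ}. In general it is the average of that bound over the profiles. There is no term for the sampling of the covariates, because the design knows $\mu$.
\end{rem}

The cost of these designs is $o(n)$ at each $\theta$. The next theorem determines how small the cost can be on smooth functions if the guarantee over $\M$ is to be kept.

\begin{theo}\label{thm:robust}
Assume (A1)--(A3).
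\begin{itemize}
\item[(a)] Let a sequence of designs satisfy $\sup_\M\Err=O(n^{-1/2})$. Then for all $s,M>0$ there is $c>0$ such that, for large $n$,
\[
\sup_{\Ho(s,M)}\Cost\ \ge\ c\,\bigl(\sqrt n\log n+n^{1-2s/p}\bigr).
\]
\item[(b)] For every $s_0>0$ there is a single sequence of urn designs, consistent at every $\theta\in\M$, such that $\sup_\M\Err=O(n^{-1/2})$ and, for all $s\ge s_0$ and $M>0$,
\[
\sup_{\Ho(s,M)}\Cost\ =\ O\bigl(\sqrt n\log n+n^{1-2s/p}\bigr).
\]
\end{itemize}
\end{theo}

\begin{rem}
For $s_0\le s<p/4$, ignorance of $s$ and protection against all measurable $\theta$ leave the order of the cost unchanged. For $s\ge p/4$, the protection raises the cost from zero to $\sqrt n\log n$. The proof shows that this amount must be spent even at a constant $\theta$.
\end{rem}

\section{Application to the play-the-winner target}\label{sec:appl}

\subsection{Asymptotic distribution}
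Let $d=2$, $q^j:=1-\theta^j$ and $\rho^1(\theta)=q^2/(q^1+q^2)$. This is the target of Section 5 of \cite{AGR}, and it satisfies (A1) and (A2). For the designs of Theorem \ref{thm:clt},
\[
\sqrt n\Bigl(\frac{N_n^1}{n}-\int\frac{q^2}{q^1+q^2}\,d\mu\Bigr)\stackrel{\mathcal L}{\longrightarrow}
\mathcal N\Bigl(0,\int\frac{q^1q^2(\theta^1+\theta^2)}{(q^1+q^2)^3}\,d\mu\Bigr)
\]
for every $\theta\in\M$. The eigenvalue condition $\theta^1+\theta^2<3/2$ of the play-the-winner urn is not needed.

\subsection{Example}
Suppose that the success probabilities are Lipschitz functions of $p$ uniform covariates. For $p\le4$, root-$n$ accuracy needs no special recruitment. For $p=5$ it needs about $n^{3/5}$ specially recruited subjects. For $p=8$ the minimax error has order
\[
n^{-1/3}\ \ \text{if }B\le n^{1/3},\qquad
n^{-1/5}B^{-2/5}\ \ \text{if }n^{1/3}\le B\le n^{3/4},\qquad
n^{-1/2}\ \ \text{if }B\ge n^{3/4}.
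\]

\section{Conclusions}\label{sec:concl}
For the overall allocation proportion with binary responses, a CLT needs neither finitely many profiles nor known response distributions, provided that the urn and the recruitment are chosen together. Theorems \ref{thm:rate} and \ref{thm:robust} give, up to constants, the amount of recruitment that root-$n$ accuracy requires on H\"older classes.

The constructions have limitations. They need $n$ and $\mu$ in advance, they recruit subjects at prescribed profiles, and their constants have not been optimized. The convergence in \eqref{eq:consistent} is in mean, and the CLT concerns $\mathbf N_n/n$ only, not the joint vector studied in \cite{AGR}. The lower bounds remain valid for designs that know less or have less control over recruitment. We do not determine the sharp rates for such designs.

\appendix

\section{Analytic expressions}\label{app:A}
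From now on $n$ is large, and $c,C$ are positive constants that may change from line to line. They do not depend on $n$, on $B$, or on $\theta$ within the class under consideration.

Extend $\rho$ from $\Theta$ to a smooth map on $\mathbb R^d$ with bounded derivatives and coordinates summing to one. Fix $\kappa>0$ such that $\rho^j>4\kappa$ on $\Theta$ for all $j$, and put $\Sx_x:=\{\mathbf w\in\Sx:\min_jw^j\ge x\}$.

\subsection{Readings and pilot estimators}
All our urns have $\mathbf u_i(t)\in\Sx_\kappa$, and hence $\mathbf Z_i(t)\in\Sx_\kappa$. With independent uniform variables $U_i$, define
\[
\zeta_i^j:=\kappa^{-1}\bar X_i^j\,\bar\xi_i\,\ind\{U_i\le\kappa/Z^j_{i-1}(T_i)\}.
\]
Given the past and $T_i=t$, the vector $\zeta_i$ equals $\kappa^{-1}$ times the $j$th basis vector with probability $\kappa\theta^j(t)$, $j\le d$, and is zero otherwise. It is bounded, it has mean $\theta(t)$, and its law does not depend on the state of the urn. We call it a \emph{reading} at $t$. A \emph{free reading} is taken at a point drawn from $\mu$. A \emph{probe} is a reading at a point chosen by the experimenter.

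Choose nested finite partitions $\mathcal Q_m$, $m\ge1$, that generate the $\sigma$-field of $\tau$ and have at most $\sqrt m$ cells. Under (A3), take the finest partition into equal dyadic cubes with at most $\sqrt m$ cells. Let $\hat\theta_m$ be the cellwise average of the first $m$ free readings, projected on $\Theta$. It takes a fixed value in $\Theta$ on empty cells and when $m=0$. For every $\theta\in\M$, martingale convergence gives
\begin{equation}\label{eq:pilot2}
\E\int\|\hat\theta_m-\theta\|^2d\mu\le Cm^{-1/2}+2\int\|\theta-\E_\mu[\theta|\mathcal Q_m]\|^2d\mu\to0 .
\end{equation}

Under (A3), each cell contains at least $\sqrt m/2$ readings, except with probability at most $\sqrt m\,e^{-\sqrt m/8}$. By Hoeffding's inequality, on $\Ho(s,M)$ we then have $\|\hat\theta_m-\theta\|_\infty\le Cm^{-(s\wedge1)/(2p)}+m^{-1/8}$, except with probability at most $C\sqrt m\exp(-cm^{1/4})$. Thus, for $m$ of order $n$,
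\begin{equation}\label{eq:pilotsup}
\Pb\bigl(\|\hat\theta_m-\theta\|_\infty>n^{-2\gamma(s)}\bigr)\le1/n,\qquad\gamma(s):=(s\wedge1)/(20p).
\end{equation}

\subsection{The expected allocation}
Suppose that, after time $m<n-1$, all subjects are drawn from $\mu$ and all $\mathbf u_i$ equal one $\F_m$-measurable function with integral $\mathbf a$. Given $\F_m$, the remaining allocations are independent, and \eqref{eq:urn} yields
\begin{equation}\label{eq:plan}
\E[\mathbf N_n|\F_m]=(n-G_m)\mathbf w_m+G_m\mathbf a,\qquad G_m:=\sum_{i=m}^{n-1}\frac{i-m}{d+i},
\end{equation}
where
\[
(n-G_m)\mathbf w_m:=\mathbf N_m+\sum_{i=m}^{n-1}\frac{d+m}{d+i}\int\mathbf Z_m\,d\mu .
\]
The vector $\mathbf w_m$ is a convex combination of $\mathbf N_m/m$ and $\int\mathbf Z_m\,d\mu$. If $m/n\to x\in(0,1)$, then $(n-G_m)/n\to x+x\log(1/x)$.

\subsection{Expansion of the target}\label{app:expansion}
Assume (A3). Let $\hat\theta=\hat\theta_m$ with $m\le n$, and put $f:=\theta-\hat\theta$. For a fixed integer $R$, Taylor's formula writes each coordinate of $\Phi(\theta)-\int\rho(\hat\theta)\,d\mu$, up to an error $O(\int\|f\|^{R+1}d\mu)$, as a sum of boundedly many terms
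\begin{equation}\label{eq:monomial}
I=\int\psi\prod_{i=1}^rf^{j_i}\,d\mu,\qquad1\le r\le R .
\end{equation}
Here $\psi$ is bounded and is determined by $\hat\theta$.

Let $k_0$ be the least power of $2^p$ with $k_0\ge n$, and let $k_\ell:=2^{p\ell}k_0$. Fix an integer $L\ge0$. For $0\le\ell\le L$, let $P_\ell$ be the orthogonal projection of $L^2(\mu)$ on the functions that are polynomials of degree at most $p$ on each of the $k_\ell$ dyadic cubes. Its kernel $K_\ell(t,x)$ is bounded by $Ck_\ell$ and vanishes unless $t$ and $x$ share a cube.

Set $P_{-1}:=0$, let $P_{L+1}$ be the identity, and put $\Delta_\ell:=(P_\ell-P_{\ell-1})f$. The $\Delta_\ell$ are uniformly bounded, and
\begin{equation}\label{eq:multi}
I=\sum_{\boldsymbol\ell\in\{0,\dots,L+1\}^r}I_{\boldsymbol\ell},\qquad
I_{\boldsymbol\ell}:=\int\psi\prod_{i=1}^r\Delta_{\ell_i}^{j_i}\,d\mu .
\end{equation}
We write $|\boldsymbol\ell|:=\sum_i\ell_i$. Since $P_\ell\hat\theta=\hat\theta$ for $\ell\ge0$, local polynomial approximation gives, for $\theta\in\Ho(s,M)$ with $s\le p/4$,
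\begin{equation}\label{eq:weights}
\|\Delta_\ell\|_\infty\le Cw_\ell,\qquad w_0:=1,\qquad w_\ell:=n^{-s/p}2^{-s\ell}\quad(1\le\ell\le L+1).
\end{equation}
For $s>p/4$ we use the inclusion $\Ho(s,M)\subset\Ho(p/4,M')$, valid for some $M'$.

Finally, let $x$ be uniform on the level-$\ell$ cube containing $t$, and let $\zeta$ be a probe at $x$. Then $k_\ell^{-1}K_\ell(t,x)(\zeta-\hat\theta(x))$ is bounded and has mean $P_\ell f(t)$. A probe at $t$ itself does the same for $f(t)$. Hence \emph{at most two probes give a bounded unbiased observation of $\Delta_\ell(t)$}, for any $\ell$ and $t$.

\section{Proofs}

\subsection{Proof of the lower bounds}
By (A2) there are an interior point $\theta_0$ of $\Theta$, a function $\phi\in\{\pm\rho^1,\dots,\pm\rho^d\}$ and a vector $\mathbf e$ along which $\phi$ has a positive second derivative at $\theta_0$. Shrink $\mathbf e$ so that $|e^j|\le\theta_0^j(1-\theta_0^j)/2$ for all $j$ and, for $|x|\le1$,
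\[
\theta_0+x\mathbf e\in\Theta,\qquad\phi(\theta_0+x\mathbf e)+\phi(\theta_0-x\mathbf e)-2\phi(\theta_0)\ge cx^2 .
\]

We use the following standard \emph{testing bound}. Suppose that $\Err\le r$ on the supports of two priors and that $\int\phi(\theta)\,d\mu$ has standard deviation at most $r'$ under each. If its two means are distinct and differ by at least $8(r+r')$, then the Kullback--Leibler divergence between the two laws of the trial is at least $1/2$. To see this, compare the relevant coordinate of $\pm\mathbf N_n/n$ with the midpoint of the means. By Markov's inequality both error probabilities are at most $1/4$, and Pinsker's inequality applies.

Divide $\tau$ into $k$ equal dyadic cubes $A$. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^p$, and let $b_A$ be its copy rescaled to $A$. For $0<\delta\le1$ and $\sigma_A\in\{-1,0,1\}$, put
\[
\theta_\sigma:=\theta_0+\delta\sum_A\sigma_Ab_A\,\mathbf e .
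\]
All $\theta_\sigma$ belong to $\M$. They belong to $\Ho(s,M)$ if $\delta\le c_1k^{-s/p}$, for a suitable $c_1\in(0,1]$.

Let the $\sigma_A$ be independent, taking each of the values $\pm1$ with probability $\pi/2$, and let $\Pb_{\delta,\pi}$ be the resulting law of the trial. Under this prior,
\begin{equation}\label{eq:gap}
\E\int\phi(\theta_\sigma)\,d\mu=\phi(\theta_0)+\pi g(\delta),\qquad g(\delta)\ge c_2\delta^2,\qquad
\mathrm{Var}\int\phi(\theta_\sigma)\,d\mu\le C\delta^2/k,
\end{equation}
where $g$ does not depend on $\pi$.

If subject $i$ falls in $A$ and receives treatment $j$, define the score
\[
y_i:=b_A(T_i)\,e^j\,\frac{\bar\xi_i-\theta_0^j}{\theta_0^j(1-\theta_0^j)}\in[-\tfrac12,\tfrac12].
\]
The rules of the design do not depend on $\theta$. So the likelihood ratio of $\theta_\sigma$ to $\theta_0$ is $\prod_A\prod_{i:T_i\in A}(1+\delta\sigma_Ay_i)$. Write $\Lambda_A^\pm$ for the product of the factors $1\pm\delta y_i$ over the responses seen so far in $A$. The $\sigma_A$ remain independent under the posterior, with means
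\begin{equation}\label{eq:post}
m_A^\pi=\frac{\Lambda_A^+-\Lambda_A^-}{2(1-\pi)/\pi+\Lambda_A^++\Lambda_A^-}.
\end{equation}

The first lemma separates the information supplied by recruitment from that supplied by the population. It allows the recruitment to exploit everything learned from the other subjects.

\begin{lem}\label{lem:KL}
If $0<\eta\le1/3$ and $\Cost(\theta_\sigma)\le B$ for all $\sigma$, then
\[
\KL\bigl(\Pb_{\delta,1/2}\,\|\,\Pb_{\delta,(1+\eta)/2}\bigr)\le C\eta^2\delta^2\bigl(B+n^2\delta^2/k\bigr).
\]
\end{lem}

\begin{proof}
Expectations are taken under $\Pb_{\delta,1/2}$. Let $m_{A,i}$ be \eqref{eq:post} at time $i$ for $\pi=1/2$. Passing to $\pi=(1+\eta)/2$ multiplies \eqref{eq:post} by a factor in $[1,(1+\eta)/(1-\eta)]$, and so changes it by at most $3\eta|m_{A,i}|$.

Let $A_i$ be the cube containing $T_i$. The two predictive success probabilities of subject $i$ lie in $[\theta_-,\theta_+]$ and differ by at most $C\delta\eta|m_{A_i,i-1}|$. Only the responses contribute to the chain rule for the divergence. Since $|m_{A,i}|\le1$, we get
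\[
\KL\le C\eta^2\delta^2\sum_{i=1}^n\E\,m_{A_i,i-1}^2
\le C\eta^2\delta^2\sum_{i=1}^n\E\Bigl[\|\mu_{i-1}-\mu\|_{TV}+\frac1k\sum_Am_{A,i-1}^2\Bigr].
\]

Each sequence $(m_{A,i})_i$ is a martingale starting at zero. At each step only one of them moves. It moves by at most $C\delta$, because Bayes' rule multiplies the posterior weights by $1+O(\delta)$. Orthogonality of the increments gives $\sum_A\E\,m_{A,i}^2\le Ci\delta^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
Choose an interior point of $\Theta$ where the gradient of $\phi$ is nonzero. Compare the constant function with this value and its shift by $xn^{-1/2}$ along the gradient. The divergence is at most $Cx^2$ for any design. For small fixed $x$, the testing bound gives $\sup\Err\ge cn^{-1/2}$.

Now put $\alpha:=s/p$ and
\begin{equation}\label{eq:kstar}
k_*:=\min\bigl\{n^{2/(1+4\alpha)},\ (n^2/B)^{1/(1+2\alpha)}\bigr\},
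\qquad\text{so that}\qquad r_n(B)=\max\bigl\{n^{-1/2},\sqrt{k_*}/n\bigr\}.
\end{equation}
It remains to treat $k_*\ge n$. Let $k$ be the largest power of $2^p$ not exceeding $k_*$. Take $\delta=c_1k^{-\alpha}$ and $\eta=c_3k^{1/2+2\alpha}/n$, which is at most $c_3$. By Lemma \ref{lem:KL}, the divergence is at most
\[
Cc_3^2\bigl(Bk^{1+2\alpha}/n^2+1\bigr)\le2Cc_3^2<1/2
\]
for a small constant $c_3\le1/3$. By \eqref{eq:gap}, the two means differ by at least $c_2\eta\delta^2/2\ge c\sqrt{k_*}/n$. The standard deviations are $O(\delta/\sqrt k)=o(n^{-1/2})$, uniformly in $B$. The testing bound gives $\sup\Err\ge c\sqrt{k_*}/n$.
\end{proof}

The second lemma shows that the recruitment needed to exclude perturbations of different sizes adds up. Signed perturbations on dyadic scales, and an inequality of the same type as \eqref{eq:potential} for a single coin, appear in Section 7 of \cite{Ng}. The approach is credited there to \cite{LV} and to preprints of Dewasurendra. We give a direct proof of the form needed here.

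\begin{lem}\label{lem:scales}
For $0<\omega\le1/2$ and any design,
\[
\sum_{\ell\ge0:\ 4^\ell\omega\le1/2}\KL\bigl(\Pb_{\theta_0}\,\|\,\Pb_{2^{-\ell},\,4^\ell\omega}\bigr)\le C\omega\bigl(\Cost(\theta_0)+n^2/k\bigr).
\]
\end{lem}

\begin{proof}
Expectations are taken under $\theta_0$. Fix a cube, and let $V\le n$ be its number of visits. Relabel their scores as $y_1,\dots,y_V$, put $y_\nu=0$ for $\nu>V$, and let $S_\nu:=y_1+\dots+y_\nu$. Let $\mathcal G_\nu$ be the information available just before the response at visit $\nu+1$, or at the end of the trial if there is no such visit. Then $(S_\nu)$ is a $(\mathcal G_\nu)$-martingale and $\{V>\nu\}\in\mathcal G_\nu$.

\emph{Step 1: a bound at dyadic times.} Put
\[
x_j:=2^{-j}\max_{\nu\le4^j}|S_\nu|,\qquad a_j:=\Pb(V>4^j),\qquad b_j:=\E[e^{x_j};V>4^j].
\]
We have $2x_{j+1}\le x_j+2^{-j}\max_{4^j\le\nu\le4^{j+1}}|S_\nu-S_{4^j}|$. By the maximal Azuma--Hoeffding inequality, the last term is sub-Gaussian given $\mathcal G_{4^j}$, uniformly in $j$. So there is $C_0\ge1$ with
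\begin{equation}\label{eq:double}
\E[e^{2x_{j+1}};V>4^j]\le C_0b_j .
\end{equation}
The inequality $e^x\le8C_0+e^{2x}/(8C_0)$ now gives $b_{j+1}\le8C_0a_{j+1}+b_j/8$. Also $b_0\le8C_0a_0$. Multiplying by $4^{j+1}$ and summing the finitely many nonzero terms, we obtain
\begin{equation}\label{eq:potential}
\sum_j4^jb_j\le16C_0\sum_j4^ja_j\le C\,\E(V-1)^+ .
\end{equation}

\emph{Step 2: one scale.} Let $\delta=2^{-\ell}$ and $\pi=4^\ell\omega\le1/2$. Write $\Lambda^\pm_\nu:=\prod_{i\le\nu}(1\pm\delta y_i)$ and
\[
\Lambda_\nu:=1-\pi+\pi(\Lambda_\nu^++\Lambda_\nu^-)/2\ \ge\ 1/2 .
\]
The divergence is the sum over the cubes of $-\E\log\Lambda_V$. We have $\Lambda_{\nu+1}/\Lambda_\nu=1+\delta m_\nu y_{\nu+1}$, where $m_\nu$ is given by \eqref{eq:post} and $|m_\nu|\le\min\{1,\pi|\Lambda^+_\nu-\Lambda^-_\nu|\}$. Up to visit $4^\ell$ we use $-\log(1+x)\le-x+x^2$, valid for $|x|\le1/2$. After that visit we use only $\Lambda_V\ge1-\pi$. Since $\pi\delta^2=\omega$ and $m_0=0$, this gives
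\[
-\E\log\Lambda_V\le\omega\sum_{1\le\nu<4^\ell}\E\bigl[|\Lambda^+_\nu-\Lambda^-_\nu|;V>\nu\bigr]
+\pi\,\E\bigl[\Lambda^+_{4^\ell}+\Lambda^-_{4^\ell};V>4^\ell\bigr].
\]

As $\Lambda^\pm_\nu\le e^{\delta|S_\nu|}$, the last term is at most $2\omega4^\ell b_\ell$. Moreover $|\log\Lambda^+_\nu-\log\Lambda^-_\nu|\le2\delta|S_\nu|+\delta^2\nu$. Thus, for $4^j\le\nu<4^{j+1}$ and $j<\ell$,
\[
|\Lambda^+_\nu-\Lambda^-_\nu|\le2^{j+1-\ell}(2x_{j+1}+1)e^{x_{j+1}}\le2^{j+2-\ell}e^{2x_{j+1}} .
\]
By \eqref{eq:double}, $-\E\log\Lambda_V\le C\omega\sum_{j\le\ell}2^{j-\ell}4^jb_j$.

\emph{Step 3: summation.} By \eqref{eq:potential}, the sum of the last bound over $\ell$ is at most $C\omega\,\E(V-1)^+$. The sum of $(V-1)^+$ over the cubes counts the subjects who fall in a cube visited before. Subject $i$ does so with conditional probability at most $n/k+\|\mu_{i-1}-\mu\|_{TV}$. This proves the lemma.
\end{proof}

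\begin{proof}[Proof of Theorem \ref{thm:robust}(a)]
Let $\sup_\M\Err\le Kn^{-1/2}$. Take $k\ge n^2$ and $\omega=16Kn^{-1/2}/c_2$. By \eqref{eq:gap}, each prior in Lemma \ref{lem:scales} raises the mean of $\int\phi(\theta)\,d\mu$ by at least $16Kn^{-1/2}$ and has standard deviation $O(1/n)$. By the testing bound, each of the at least $c\log n$ divergences is at least $1/2$. Hence $\Cost(\theta_0)\ge c\sqrt n\log n$, and the constant $\theta_0$ belongs to every $\Ho(s,M)$.

This suffices for $s\ge p/4$. For $s<p/4$, apply Theorem \ref{thm:rate}(a) with $B=\sup_{\Ho(s,M)}\Cost$. It gives $r_n(B)=O(n^{-1/2})$, which forces $B\ge cn^{1-2s/p}$.
\end{proof}

\subsection{From estimators to urn designs}
Put $n':=\lfloor\beta n\rfloor$ and $n_1:=6n'$. Fix $\beta>0$ so small that $(n-G_{n_1})/G_{n_1}\le\kappa$ for large $n$.

A \emph{scheme} receives $n'$ free readings together with their locations. It then requests $Q\le n'$ probes sequentially, possibly at random, and returns an estimate $\hat\Phi$.

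\begin{lem}\label{lem:urn}
Assume (A1). Every scheme yields an urn design such that, for all $\theta\in\M$,
\[
\Cost(\theta)\le\E_\theta Q,\qquad\Err(\theta)\le\E_\theta\|\hat\Phi-\Phi(\theta)\|+Cn^{-1/2}.
\]
The designs are consistent at $\theta$ if $\E_\theta Q=o(n)$ and $\hat\Phi\to\Phi(\theta)$ in probability.
\end{lem}

\begin{proof}
\emph{Recruitment.} The first $n'$ subjects come from $\mu$ and supply the free readings. For $n'<i\le n_1$, suppose that the scheme has received $q$ probes and requests another at $x$. With probability
\[
\varepsilon_i:=\tfrac12\sqrt{(q+1)/n'}\le\tfrac12,
\]
subject $i$ is recruited at $x$ and supplies the probe. Otherwise the subject comes from $\mu$ and the scheme waits. At all other times $\varepsilon_i:=0$ and the subject comes from $\mu$.

Since $\|\mu_{i-1}-\mu\|_{TV}\le\varepsilon_i$, the cost is at most $\E Q$. Also $\max_i\varepsilon_i\le\sqrt{Q/n'}$. Here $Q$ and $\hat\Phi$ refer to the scheme run to completion, with extra readings if necessary.

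The time needed for $n'$ probes is a sum of independent geometric variables, with mean at most $4n'$ and variance at most $4n'(1+\log n')$. So the scheme is unfinished at time $n_1$ with probability $O(n^{-1}\log n)$. In that event replace $\hat\Phi$ by $\mathbf 1/d$. Then project $\hat\Phi$ on $\Sx_{4\kappa}$, which does not increase its error.

\emph{Replacement.} For $i\le n_1$ let $\mathbf u_i:=\rho(\hat\theta_{(i-1)\wedge n'})$. At time $n_1$ set
\[
\mathbf a:=\hat\Phi+\frac{n-G_{n_1}}{G_{n_1}}(\hat\Phi-\mathbf w_{n_1})\in\Sx_{3\kappa}.
\]
Let $\mathbf g:=\rho(\hat\theta_{n'})$ and $\bar{\mathbf g}:=\int\mathbf g\,d\mu$. For $i>n_1$ put
\begin{equation}\label{eq:adjust}
\mathbf u_i:=\mathbf g+\mathbf a-\bar{\mathbf g}\quad\text{if }\|\mathbf a-\bar{\mathbf g}\|\le\kappa,\qquad\mathbf u_i:=\mathbf a\quad\text{otherwise}.
\end{equation}
This function has values in $\Sx_\kappa$ and integral $\mathbf a$. By \eqref{eq:plan}, $\E[\mathbf N_n|\F_{n_1}]=n\hat\Phi$, and the conditional variance is $O(n)$. The error bound follows.

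\emph{Consistency.} The second condition in \eqref{eq:consistent} follows from the bound on $\max_i\varepsilon_i$. For $i\le n_1$, the first follows from \eqref{eq:pilot2} and \eqref{eq:urn} by averaging. The process $\mathbf N_m-\sum_{i\le m}\int\mathbf Z_{i-1}\,d\mu_{i-1}$ is a martingale with bounded increments. Therefore $\mathbf w_{n_1}$, and then $\mathbf a$, tend to $\Phi(\theta)$ in probability. So the function \eqref{eq:adjust} tends to $\mathbf v$ in $L^1(\Pb\otimes\mu)$, and averaging covers $i>n_1$ as well.
\end{proof}

\subsection{Proof of the upper bound at a given cost}
We use Appendix \ref{app:expansion} with $\hat\theta=\hat\theta_{\lfloor n'/2\rfloor}$. The remaining free readings are divided into $R$ batches of size at least $cn$. The next lemma needs no smoothness.

\begin{lem}\label{lem:free}
Suppose that at most one entry of $\boldsymbol\ell$ equals $L+1$. For every $\theta\in\M$ and conditionally on $\hat\theta$, the batches estimate $I_{\boldsymbol\ell}$ with root mean square error at most
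\[
Cn^{-1/2}\,2^{p(|\boldsymbol\ell|-\max_i\ell_i)/2}.
\]
\end{lem}

\begin{proof}
Order the factors so that $\ell_1$ is largest, and write $h_i:=\Delta^{j_i}_{\ell_i}$. For a function $G$, let $\Gamma_i(G)$ be the average over batch $i$ of
\[
\bigl((P_{\ell_i}-P_{\ell_i-1})G\bigr)(T)\,\bigl(\zeta^{j_i}-\hat\theta^{j_i}(T)\bigr).
\]
The operator $P_{\ell_i}-P_{\ell_i-1}$ is an orthogonal projection. Hence $\Gamma_i(G)$ has mean $\int Gh_i\,d\mu$ and variance at most $Cn^{-1}\int G^2d\mu$.

For $i\ge2$ we have $\ell_i\le L$. Then $\Gamma_i(G)=\int G\hat h_i\,d\mu$, where $\hat h_i(t)$ is the batch average of $(K_{\ell_i}-K_{\ell_i-1})(t,T)(\zeta^{j_i}-\hat\theta^{j_i}(T))$ and $K_{-1}:=0$. The kernel bounds give
\[
\E\hat h_i(t)^2\le C(1+k_{\ell_i}/n)\le C2^{p\ell_i}.
\]

Put $G_i:=\psi\,h_1\cdots h_{i-1}\,\hat h_{i+1}\cdots\hat h_r$. Our estimator is $\Gamma_1(G_1)$. Since $\int G_ih_i\,d\mu=\Gamma_{i+1}(G_{i+1})$ for $i<r$,
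\[
\Gamma_1(G_1)-I_{\boldsymbol\ell}=\sum_{i=1}^r\Bigl(\Gamma_i(G_i)-\int G_ih_i\,d\mu\Bigr).
\]
The function $G_i$ is independent of batch $i$, and $\E\int G_i^2d\mu\le C2^{p(\ell_2+\dots+\ell_r)}$ by the independence of the batches. Each summand therefore satisfies the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
Replacing $s$ by $s\wedge(p/4)$, and then $B$ by $B\wedge n^{1-2\alpha}$ with $\alpha=s/p$, leaves $r_n(B)$ unchanged. After these replacements, $k_*\ge n$ in \eqref{eq:kstar}.

Let $L\ge0$ be the least integer with $k:=n2^{pL}\ge k_*$, and put $\delta:=k^{-\alpha}=n^{-\alpha}2^{-sL}$. Since $k_*\le n^{2/(1+4\alpha)}$, we have $2^{pL}\le n$ for large $n$, that is,
\begin{equation}\label{eq:room}
n^{-\alpha}\le2^{-sL}.
\end{equation}
Take $R=\lceil1/\gamma(s)\rceil$. By \eqref{eq:pilotsup}, the Taylor remainder has expectation $O(1/n)$.

Call $\boldsymbol\ell$ \emph{coarse} in either of two cases:
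\begin{itemize}
\item it has at most two nonzero entries, and at most one of them equals $L+1$;
\item it has exactly three nonzero entries, and $|\boldsymbol\ell|\le5L/4$.
\end{itemize}
Call it \emph{fine} otherwise. Coarse terms are estimated from the free readings and fine terms from probes.

\emph{Coarse terms.} Lemma \ref{lem:free} applies in both cases. In the first case, group the indices by their second largest entry $j$, taken to be zero if $r=1$. In the second case, $|\boldsymbol\ell|-\max_i\ell_i\le2|\boldsymbol\ell|/3\le5L/6$. The total root mean square error is thus at most
\[
\frac C{\sqrt n}\Bigl(\sum_{j=0}^L(L+2-j)2^{pj/2}+(L+2)^32^{5pL/12}\Bigr)\le\frac{C2^{pL/2}}{\sqrt n}=\frac{C\sqrt k}{n}.
\]

\emph{Fine terms.} We first show that
\begin{equation}\label{eq:fine}
\sum_{\boldsymbol\ell\ \mathrm{fine}}\ \prod_iw_{\ell_i}\le C\delta^2 .
\end{equation}
Indices with exactly two nonzero entries, both equal to $L+1$, contribute at most $C\delta^2$. By \eqref{eq:room}, those with three nonzero entries contribute at most
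\[
C(L+2)^3n^{-3\alpha}2^{-5sL/4}\le C\delta^2(L+2)^32^{-sL/4}\le C\delta^2 .
\]
Those with four or more contribute at most $n^{-4\alpha}\sum_{\boldsymbol\ell}2^{-s|\boldsymbol\ell|}\le Cn^{-4\alpha}\le C\delta^2$. This proves \eqref{eq:fine}.

Draw a center $t$ from $\mu$. For each factor $i$ and each level $\ell$, average $\lceil w_\ell^{-2}\rceil$ fresh observations of $\Delta_\ell^{j_i}(t)$. By \eqref{eq:weights}, this average has second moment at most $Cw_\ell^2$. Substitute the averages in the sum of the fine integrands in \eqref{eq:multi}. Given $t$, the factors of each product are independent. The result is therefore unbiased for the sum of the fine terms. By Minkowski's inequality and \eqref{eq:fine}, its second moment is at most $C\delta^4$.

For all the terms \eqref{eq:monomial} together, one center uses at most $C\sum_\ell w_\ell^{-2}\le C_1\delta^{-2}$ probes. Average over $J:=\lfloor B\delta^2/C_1\rfloor$ independent centers, and use the estimate zero if $J=0$. Then $Q\le B\le n^{1-2\alpha}\le n'$, and the error is at most
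\[
C\delta^2(1+J)^{-1/2}\le C\min\{k^{-2\alpha},\,k^{-\alpha}B^{-1/2}\}\le C\sqrt k/n .
\]
The last inequality holds because $k\ge k_*$.

Since $k\le2^pk_*$, the scheme has mean error at most $Cr_n(B)$. Also $Q=o(n)$, so Lemma \ref{lem:urn} gives both (b) and the consistency.
\end{proof}

\subsection{Proof of the central limit theorem}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $n_0:=\lceil\sqrt n\rceil$, $\hat\theta:=\hat\theta_{n_0}$ and $f:=\theta-\hat\theta$. With $\mathcal D\rho$ the Jacobian matrix of $\rho$, put
\[
F_t(x):=\rho(x)-\rho(\hat\theta(t))-\mathcal D\rho(\hat\theta(t))(x-\hat\theta(t)).
\]
Then
\begin{equation}\label{eq:onestep}
\Phi(\theta)=\int\rho(\hat\theta)\,d\mu+\int\mathcal D\rho(\hat\theta)f\,d\mu+\Psi,\qquad\Psi:=\int F_t(\theta(t))\,\mu(dt).
\end{equation}

\emph{Step 1: choice of the number of probes.} Let $D:=\int\|f\|^2d\mu$. Take two probes $\zeta,\zeta'$ at each of $n_0$ centers $t$ drawn from $\mu$. Let $\hat D$ be the average of $\langle\zeta-\hat\theta(t),\zeta'-\hat\theta(t)\rangle$, so that $\E|\hat D-D|\le Cn^{-1/4}$. Set
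\[
\lambda:=\min\bigl\{1,(\hat D^++n^{-1/8})^{1/4}\bigr\},\qquad m:=\lceil\lambda^{-2}\rceil,\qquad J:=\beta\lambda n/(8m).
\]
We have $\lambda\ge n^{-1/32}$ and $D\le C\lambda^4+|\hat D-D|$. By \eqref{eq:pilot2}, $\E\lambda\to0$ at every $\theta$.

\emph{Step 2: estimation of $\Psi$.} We use the antithetic multilevel construction of \cite{BHR,Giles}. For $0\le\ell\le L:=\lceil\frac23\log_2n\rceil$, draw $\lceil J2^{-3\ell/2}\rceil$ centers from $\mu$ and take $m2^\ell$ probes at each. At level zero, record $F_t$ at the mean of the probes. At a higher level, let $x$ and $x'$ be the means of the two halves, and record
\[
F_t\bigl((x+x')/2\bigr)-\bigl(F_t(x)+F_t(x')\bigr)/2 .
\]
Let $\hat\Psi$ be the sum over the levels of the average record. Including Step 1, the number of probes satisfies
\begin{equation}\label{eq:Qclt}
Q\le2n_0+4Jm+m2^{L+1}\le\beta\lambda n/2+Cn^{3/4}\le n'.
\end{equation}

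Condition on $\hat\theta$ and $\hat D$. The means of the records telescope. Since $F_t$ has bounded second derivatives, their sum is $\Psi+O(2^{-L})$. The bound $\|F_t(x)\|\le C\|x-\hat\theta(t)\|^2$ shows that a record at level zero has second moment at most $C(D+m^{-2})$. A record at level $\ell\ge1$ is $O(\|x-x'\|^2)$, so its second moment is at most $C(m2^\ell)^{-2}$. The conditional mean square error of $\hat\Psi$ is thus at most
\[
C(D+m^{-2})/J+Cn^{-4/3}\le C(D\lambda^{-3}+\lambda)/n+Cn^{-4/3}.
\]
By Step 1,
\begin{equation}\label{eq:Psi}
n\,\E\|\hat\Psi-\Psi\|^2\le C\bigl(\E\lambda+n^{-5/32}\bigr).
\end{equation}
The right side is bounded on $\M$ and tends to zero at each $\theta$.

\emph{Step 3: a first design.} Estimate the linear term in \eqref{eq:onestep} by the average of $\mathcal D\rho(\hat\theta(T_i))(\zeta_i-\hat\theta(T_i))$ over $n_0<i\le n'$. This completes a scheme with mean error $O(n^{-1/2})$ uniformly on $\M$, and with $\E_\theta Q=o(n)$ at each $\theta$. Lemma \ref{lem:urn} turns it into urn designs that are consistent at every $\theta$ and satisfy $\sup_\M\Err=O(n^{-1/2})$. We follow this design up to time $n_2:=n-\lceil n^{7/8}\rceil$.

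\emph{Step 4: a sharper estimate.} Let $\chi_i$ indicate that subject $i$ is not recruited as a probe. For $n_0<i\le n_2$ put
\[
\mathbf W_i:=\frac{\chi_i}{1-\varepsilon_i}\sum_{j=1}^d\partial_j\rho(\hat\theta(T_i))\,\frac{\bar X_i^j\,(\bar\xi_i-\hat\theta^j(T_i))}{Z^j_{i-1}(T_i)} .
\]
These vectors are uniformly bounded, and $\E[\mathbf W_i|\F_{i-1}]=\int\mathcal D\rho(\hat\theta)f\,d\mu$. Moreover,
\[
\E[\mathbf W_i\mathbf W_i^\top|\F_{i-1}]=\frac1{1-\varepsilon_i}\sum_{j=1}^d\int\partial_j\rho(\hat\theta)\,\partial_j\rho(\hat\theta)^\top\frac{\theta^j(1-\theta^j)+(f^j)^2}{Z^j_{i-1}}\,d\mu .
\]
By \eqref{eq:consistent} and \eqref{eq:pilot2}, the conditional covariances tend to $\Sigma$ in $L^1$, uniformly in $i$.

Define $\tilde\Phi$ by \eqref{eq:onestep}, with the average of the $\mathbf W_i$ in place of the linear term and $\hat\Psi$ in place of $\Psi$. Use $\hat\Psi=\mathbf 0$ if the scheme was unfinished, an event of probability $O(n^{-1}\log n)$. The coordinates of $\tilde\Phi$ sum to one, and $\E\|\tilde\Phi-\Phi(\theta)\|\le Cn^{-1/2}$ on $\M$.

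We apply the martingale CLT \cite[Corollary 3.1]{HH} in the following form. If the averaged conditional covariances of a uniformly bounded array of martingale differences converge in probability to a constant matrix, then the row sums, divided by the square root of the row length, are asymptotically normal with that covariance. Together with \eqref{eq:Psi}, this gives $\sqrt n(\tilde\Phi-\Phi(\theta))\stackrel{\mathcal L}{\longrightarrow}\mathcal N(\mathbf 0,\Sigma)$.

\emph{Step 5: final correction.} Let $\mathbf N^*:=\E[\mathbf N_n|\F_{n_2}]$ for the design of Step 3. It is observable by \eqref{eq:plan}, and $\E\|\mathbf N^*-n\Phi(\theta)\|\le C\sqrt n$ by Jensen's inequality. Put
\[
\mathbf a':=\mathbf a+(n\tilde\Phi-\mathbf N^*)/G_{n_2}.
\]
After time $n_2$, use \eqref{eq:adjust} with $\mathbf a'$ in place of $\mathbf a$ if $\mathbf a'\in\Sx_{2\kappa}$, and change nothing otherwise. Since $G_{n_2}\ge cn^{3/4}$ and $\mathbf a\in\Sx_{3\kappa}$, the second case has probability $O(n^{-1/4})$.

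Given $\F_{n_2}$, the mean of $\mathbf N_n$ is now $n\tilde\Phi$ in the first case and $\mathbf N^*$ in the second. Its conditional variance is $O(n^{7/8})$. Hence $\sup_\M\Err=O(n^{-1/2})$, and $\sqrt n(\mathbf N_n/n-\tilde\Phi)\to\mathbf 0$ in probability. Only $o(n)$ replacements have been altered, so consistency is preserved.
\end{proof}

\subsection{Proof of the upper bound for unknown smoothness}
The design must check how well $\theta$ is approximated before it relies on the approximation. The check below combines Levin's work investment strategy (see \cite{Gol}) with a random walk test of the kind used for biased coins in \cite{CK,JHR}.

\begin{lem}\label{lem:scan}
Let $h:\tau\to\mathbb R^d$ be measurable. Suppose that, at any $t$, two probes give an observation with mean $h(t)$ and norm at most one. For $u\in[n^{-1/4},1]$, there is a procedure that uses at most $C\sqrt n\log^2n$ probes and returns $\hat\delta\in[u,1]$ such that:
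\begin{itemize}
\item[(i)] $\E\int\|h\|^2\,\ind\{\|h\|>2\hat\delta\}\,d\mu\le6n^{-1/2}$;
\item[(ii)] if $\|h\|_\infty\le x$, then $\Pb(\hat\delta>\max\{4x,u\})\le1/n$, and the expected number of probes is at most $C\sqrt n\,(\log n)(1+\log^+(x/u))$.
\end{itemize}
\end{lem}

\begin{proof}
For each $j\ge0$ with $\delta_j:=2^{-j}\ge u$, draw $\lceil\sqrt n\,\delta_j^2\rceil\le2\sqrt n\,\delta_j^2$ centers from $\mu$. At each center run a walk that starts from $1$. For each step, average $\lceil64\delta_j^{-2}\rceil$ fresh observations. Move up by one if the average has norm greater than $\delta_j/2$, and down by one otherwise. Stop at $0$ or after $\lceil16\log n\rceil$ steps.

Level $j$ is \emph{flagged} if one of its walks never reaches $0$. Let $\hat\delta$ be the largest flagged $\delta_j$, or $u$ if there is none. Each of the $O(\log n)$ levels uses at most $C\sqrt n\log n$ probes.

If $\|h(t)\|\ge\delta_j$, Chebyshev's inequality shows that a step is upward with probability at least $3/4$. The walk then avoids $0$ with probability at least $2/3$. Put $E_j:=\{\delta_j\le\|h\|<2\delta_j\}$ and $z_j:=\sqrt n\,\delta_j^2\,\mu(E_j)$. A point with $\|h(t)\|>2\hat\delta$ lies in some $E_j$ with $\delta_j>\hat\delta$, and then none of the levels $0,\dots,j$ is flagged. The expectation in (i) is therefore at most
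\[
\frac4{\sqrt n}\sum_jz_j\,e^{-2(z_0+\dots+z_j)/3}\le\frac4{\sqrt n}\int_0^\infty e^{-2z/3}dz=\frac6{\sqrt n}.
\]

If $\|h(t)\|\le\delta_j/4$, a step is upward with probability at most $1/4$. The walk then has expected length at most $2$. By Hoeffding's inequality, it avoids $0$ with probability at most $n^{-2}$. So each level with $\delta_j\ge4x$ uses $O(\sqrt n)$ probes on average, and the probability that any of these levels is flagged is at most $3n^{-3/2}$. There are $O(1+\log^+(x/u))$ other levels. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}(b)]
Let $\gamma:=\gamma(s_0)$ and $R:=\lceil1/\gamma\rceil$. Use Appendix \ref{app:expansion} with $\hat\theta=\hat\theta_{\lfloor n'/2\rfloor}$ and $L=0$. Thus $f=\Delta_0+h$, where $h:=\Delta_1=\theta-P_0\theta$. Let $C_2\ge1$ bound the observations of $f$ and $h$.

\emph{The scheme.} Apply Lemma \ref{lem:scan} to $f/C_2$ with $u=n^{-\gamma}$, obtaining $\hat\delta_f$. Apply it also to $h/C_2$ with $u=n^{-1/4}$, obtaining $\hat\delta$. If $\max\{\hat\delta_f,\hat\delta\}>n^{-\gamma}$, run the scheme of Steps 1--3 in the proof of Theorem \ref{thm:clt}, with fresh probes. We call this the first branch.

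In the second branch, estimate by Lemma \ref{lem:free} the terms $I_{\boldsymbol\ell}$ that contain at most one factor from $h$. For the other terms, draw $J:=\lceil n\hat\delta^4\rceil$ centers from $\mu$. At each center, replace every factor by an independent average of $\lceil\hat\delta^{-2}\rceil$ observations. Then average the resulting products over the centers. Since $n\hat\delta^4\ge1$, this uses at most $Cn\hat\delta^2\le Cn^{1-2\gamma}$ probes.

By this bound and \eqref{eq:Qclt}, we have $Q\le n'$ in both branches, and $\E_\theta Q=o(n)$ at every $\theta\in\M$.

\emph{Error on $\M$.} The contribution of the first branch is at most the unconditional mean error of the scheme it runs, which is $O(n^{-1/2})$. In the second branch, the Taylor remainder is at most
\[
Cn^{-\gamma(R+1)}+C\int\|f\|^2\,\ind\{\|f\|>2C_2\hat\delta_f\}\,d\mu .
\]
Its expectation is $O(n^{-1/2})$ by Lemma \ref{lem:scan}(i). The terms treated by Lemma \ref{lem:free} have error $O(n^{-1/2})$.

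For the remaining terms, condition on $\hat\theta$ and on the two checks. The record at a center $t$ is unbiased for the integrand. Its second moment is at most $C(\|h(t)\|^2+\hat\delta^2)^2$, because it contains at least two factors from $h$ and the others are bounded. Split both the average and its mean according to whether $\|h(t)\|\le2C_2\hat\delta$. The first part has standard deviation at most $C\hat\delta^2/\sqrt J\le Cn^{-1/2}$. The second part has mean absolute error at most $C\int\|h\|^2\,\ind\{\|h\|>2C_2\hat\delta\}\,d\mu$, whose expectation is $O(n^{-1/2})$ by Lemma \ref{lem:scan}(i). So the scheme has mean error $O(n^{-1/2})$ uniformly on $\M$.

\emph{Cost on $\Ho(s,M)$.} Let $s\ge s_0$ and $\alpha:=\min\{s/p,1/4\}$, so that $\alpha>\gamma$. By \eqref{eq:weights}, $\|h\|_\infty\le Cn^{-\alpha}$. By \eqref{eq:pilotsup}, $\|f\|_\infty\le n^{-2\gamma}$ except with probability $1/n$. Lemma \ref{lem:scan}(ii) shows that, except with probability $3/n$, the second branch is taken and $\hat\delta\le Cn^{-\alpha}$. The exceptional events add $O(1)$ to $\E Q$. Hence
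\[
\E Q\le C\sqrt n\,(\log n)\bigl(1+\log^+(Cn^{1/4-\alpha})\bigr)+Cn^{1-2\alpha}.
\]
This is $O(\sqrt n\log n)$ if $s\ge p/4$, and $O(n^{1-2s/p})$ if $s<p/4$. Lemma \ref{lem:urn} completes the proof.
\end{proof}

\end{document}
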